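# A SHORT PROOF OF STRONG CONVERGENCE FOR A COMPOSITE VISCOSITY APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of both strong convergence theorems of Ceng, Petruşel and Yao for a composite viscosity method in Hilbert space. The method seeks a common fixed point of finitely many nonexpansive mappings that also solves a monotone equilibrium problem and an inverse strongly monotone variational inequality. We keep the standing assumptions of the method and assume that a common solution exists. It then suffices that the viscosity weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that the inner weights satisfy $\limsup_n\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$. No condition on differences of consecutive parameters is needed.

*2010 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 49J40.

*Key words and phrases.* Viscosity approximation, nonexpansive mapping, equilibrium problem, variational inequality, strong convergence.

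## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. Its fixed point set is $\mathrm{Fix}(T)$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Given such an $A$ and bifunctions $F,h:C\times C\to\mathbf R$, the solution sets of the associated variational inequality and equilibrium problem are
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\},$$
$$\mathrm{EP}(F,h)=\{x\in C:F(x,y)+h(x,y)\ge0,\ \forall y\in C\}.$$

Takahashi and Toyoda [13] approximated a point of $\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$ in the weak topology. Using the viscosity method of Moudafi [11] and Xu [15], Jung [8] obtained strong convergence with the scheme
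$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)TP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTP_C(y_n-\lambda_nAy_n).\end{cases}\tag{1.1}$$
Marino, Muglia and Yao [10] treated an equilibrium problem and finitely many nonexpansive mappings by a multi-step scheme. Ceng, Petruşel and Yao [4] merged the two constructions. Starting from $x_1\in C$, they define $u_n\in C$ and the other iterates by
$$\begin{cases}F(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_{n,0}=u_n,\qquad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\ y_n=\alpha_nf(y_{n,N})+(1-\alpha_n)TP_C(y_{n,N}-\lambda_nAy_{n,N}),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTP_C(y_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$
We use the following standing assumptions.

**(A1)** $T,S_1,\dots,S_N:C\to C$ are nonexpansive, $f:C\to C$ is a $\rho$-contraction, and $A:C\to H$ is $\alpha$-inverse strongly monotone.

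**(A2)** $G:=F+h$ is monotone, that is, $G(x,y)+G(y,x)\le0$ on $C\times C$. Moreover, the first line of (1.2) is solvable: for all $x\in C$ and $r>0$ there is $u\in C$ with
$$G(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$

**(A3)** $\alpha_n,\beta_n,\beta_{n,i}\in(0,1)$, $\lambda_n\in(0,2\alpha)$, $r_n>0$, and
$$0<\liminf\beta_n\le\limsup\beta_n<1,\quad 0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha,\quad\liminf r_n>0.$$

**(A4)** $\Omega:=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap\mathrm{EP}(F,h)\cap\mathrm{VI}(C,A)\ne\emptyset$.

In [4], (A2) is ensured by stronger conditions on $F$ and $h$, which we recall in Remark 2.4. The main results of that paper are as follows.

**Theorem 1.1** ([4, Theorems 3.12 and 3.13]). *Assume (A1), (A3), (A4) and the conditions of Remark 2.4. Let $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and suppose that (a) or (b) holds.*

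(a) *$0<\liminf_n\beta_{n,i}\le\limsup_n\beta_{n,i}<1$ for every $i$. For each of the sequences $\{\alpha_n\},\{\beta_n\},\{\beta_{n,i}\},\{\lambda_n\},\{r_n\}$, the consecutive differences are absolutely summable or are $o(\alpha_n)$.*

(b) *Each $\{\beta_{n,i}\}_n$ has a limit in $[0,1)$, some limit is $0$, and $k_0$ is the largest index with limit $0$. Further, $\alpha_n/\beta_{n,k_0}\to0$, and $\beta_{n,k_0}/\beta_{n,i}\to0$ whenever $i<k_0$ and $\beta_{n,i}\to0$. The consecutive differences of the sequences listed in (a) are $o(\alpha_n\beta_{n,k_0})$, and those of $\{1/\beta_{n,k_0}\}$ are $O(\alpha_n)$.*

*Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to the unique $x^*\in\Omega$ such that*
$$\langle f(x^*)-x^*,z-x^*\rangle\le0,\quad\forall z\in\Omega.\tag{1.4}$$

(In [4] the condition in (b) is printed with $i\le k_0$. The case $i=k_0$ must be excluded, since the ratio is then $1$.)

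The proof in [4] first shows that $\|x_{n+1}-x_n\|\to0$ and, in case (b), that $\|x_{n+1}-x_n\|=o(\beta_{n,k_0})$. It then deals with the residuals one at a time, separately in the two cases.

For other Halpern and viscosity schemes, such difference estimates can be avoided by the subsequence method of Maingé [9]; see also Saejung and Yotkaew [12]. The closest general result known to us is that of Aoyama and Kohsaka [2], and Aoyama [1] has used results of this kind to shorten other convergence proofs. They require a strongly quasinonexpansive sequence of mappings whose asymptotic fixed points are common fixed points. The passage from $x_n$ to $x_{n+1}$ in (1.2) need not have the first property (Remark 3.4), and the second can fail when $\beta_{n,i}\to0$. Related Mann-type schemes, under conditions on the relative sizes of the coefficients, are studied in [7].

In this paper we prove a single theorem that contains both cases of Theorem 1.1. The main observation is that the iteration should be followed from $y_{n-1}$ to $y_n$. In this order the unaveraged application of $T$ comes last, and its residual is already controlled by the Mann step that opens the cycle. One descent inequality then controls all the residuals at once.

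We place this descent, divided by $\alpha_n$, inside the error term of the usual viscosity recursion. That device is not ours: we recall it from work on split feasibility and split common fixed point problems, and it is a variant of the idea in [9, 12]. Here it also handles vanishing weights $\beta_{n,i}$ with no extra work. The proof needs no asymptotic regularity estimate, no case distinction, no lemma of Maingé type and no general convergence theorem.

## 2. Preliminaries

The facts in this section are standard (see [3, 6]). We prove the three lemmas so that the whole argument is on the page.

Weak convergence is written $\rightharpoonup$. The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex. For a nonempty closed convex set $K$ and $z\in K$,
$$z=P_Kx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in K.\tag{2.1}$$
If $\omega_0,\dots,\omega_m\ge0$ have sum $1$, expanding the inner products gives
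$$\Big\|\sum_i\omega_ia_i\Big\|^2=\sum_i\omega_i\|a_i\|^2-\sum_{i<j}\omega_i\omega_j\|a_i-a_j\|^2.\tag{2.2}$$

**Lemma 2.1** (Browder's demiclosedness principle). *Let $R:C\to C$ be nonexpansive. If $a_n\in C$, $a_n\rightharpoonup\zeta$ and $a_n-Ra_n\to0$, then $\zeta\in\mathrm{Fix}(R)$.*

*Proof.* We have $\zeta\in C$ and $\|a_n-R\zeta\|\le\|a_n-\zeta\|+o(1)$. Since $\{a_n\}$ is bounded,
$$\|\zeta-R\zeta\|^2=\|a_n-R\zeta\|^2-\|a_n-\zeta\|^2-2\langle a_n-\zeta,\zeta-R\zeta\rangle\le o(1).\qquad\square$$

**Lemma 2.2.** *Let $A$ be $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$. Then $Q_\lambda:=P_C(I-\lambda A)$ is nonexpansive, $\mathrm{Fix}(Q_\lambda)=\mathrm{VI}(C,A)$, and*
$$\|Q_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-Q_\lambda x\|^2,\quad\forall x\in C,\ p\in\mathrm{VI}(C,A).$$

*Proof.* The fixed point set is read off from (2.1). For $x,x'\in C$ put $d=x-x'$, $e=Q_\lambda x-Q_\lambda x'$ and $g=Ax-Ax'$. Two applications of (2.1) give $\langle d-\lambda g-e,e\rangle\ge0$. Hence
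$$\langle d-e,e\rangle\ge\lambda\langle g,e\rangle\ge\lambda\big(\alpha\|g\|^2-\|g\|\|d-e\|\big)\ge-\frac\lambda{4\alpha}\|d-e\|^2.$$
So $\|e\|^2=\|d\|^2-\|d-e\|^2-2\langle d-e,e\rangle\le\|d\|^2-(1-\frac\lambda{2\alpha})\|d-e\|^2$. This gives nonexpansiveness and, with $x'=p$, the stated inequality. $\square$

**Lemma 2.3.** *Under (A2), the solution $u=:J_rx$ of (1.3) is unique, $J_r:C\to C$ is nonexpansive, and $\mathrm{Fix}(J_r)=\mathrm{EP}(F,h)$. For $x\in C$ and $p\in\mathrm{EP}(F,h)$,*
$$\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2,\qquad\|J_rx-J_1J_rx\|\le\tfrac1r\|x-J_rx\|.$$

*Proof.* Let $u$ and $u'$ solve (1.3) with data $(x,r)$ and $(x',s)$. Test each inequality at the other solution and add. Monotonicity gives
$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\ u-u'\Big\rangle\ge0.\tag{2.3}$$
For $s=r$, this says $\|u-u'\|^2\le\|x-x'\|^2-\|(x-u)-(x'-u')\|^2$, which yields uniqueness and nonexpansiveness. By (1.3), $J_rx=x$ exactly when $x\in\mathrm{EP}(F,h)$, so $x'=p$ gives the first inequality. For the second, take $s=1$ and $x'=u$ in (2.3) and use the Cauchy–Schwarz inequality. $\square$

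**Remark 2.4.** The conditions on $F$ and $h$ in [4] are these. Both vanish on the diagonal, are monotone, and are convex in the second variable. The bifunction $F$ is upper hemicontinuous in the first variable and lower semicontinuous in the second, and $h$ is weakly upper semicontinuous in the first. Finally, for all $r>0$ and $x\in C$ there are a bounded set $K\subset C$ and $\hat x\in K$ such that
$$-F(\hat x,z)+h(z,\hat x)+\tfrac1r\langle\hat x-z,z-x\rangle<0,\quad\forall z\in C\setminus K.$$
Under these conditions $F+h$ is monotone, and (1.3) has a solution by the existence result of Cianciaruso, Marino, Muglia and Yao [5]. Thus (A2) holds. This existence result is what makes (1.2) well defined, and it is all we take from [5].

## 3. Main results

Assume (A1)–(A4). With $v_n:=y_{n,N}$, the passage from $y_{n-1}$ to $y_n$ in (1.2), for $n\ge2$, reads
$$\begin{cases}w_{n-1}=Q_{\lambda_{n-1}}y_{n-1},\qquad x_n=(1-\beta_{n-1})y_{n-1}+\beta_{n-1}Tw_{n-1},\\ u_n=J_{r_n}x_n,\qquad v_n=\omega_{n,0}u_n+\sum_{i=1}^N\omega_{n,i}S_iu_n,\qquad z_n=Q_{\lambda_n}v_n,\\ y_n=\alpha_nf(v_n)+(1-\alpha_n)Tz_n.\end{cases}\tag{3.1}$$
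Here the weights $\omega_{n,0}=\prod_{k=1}^N(1-\beta_{n,k})$ and $\omega_{n,i}=\beta_{n,i}\prod_{k>i}(1-\beta_{n,k})$ have sum $1$. We impose two conditions:

**(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**(C2)** $\limsup_n\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$ for $i=1,\dots,N$.

By (A3) and (C2), we can fix $\delta\in(0,\frac12]$ such that, for all $n$ and $i$,
$$\delta\le\beta_n\le1-\delta,\qquad\beta_{n,i}\le1-\delta,\qquad\delta\le\lambda_n\le2\alpha(1-\delta),\qquad r_n\ge\delta.$$
We collect the residuals of one cycle in the quantity
$$D_n:=\delta^{2N}\Big(\|y_{n-1}-w_{n-1}\|^2+\|y_{n-1}-Tw_{n-1}\|^2+\|x_n-u_n\|^2+\sum_{i=1}^N\beta_{n,i}\|u_n-S_iu_n\|^2+\|v_n-z_n\|^2\Big).$$

**Lemma 3.1.** *Assume (A1)–(A4) and (C2). For $p\in\Omega$ and $n\ge2$,*
$$\|z_n-p\|\le\|v_n-p\|\le\|u_n-p\|\le\|x_n-p\|\le\|y_{n-1}-p\|,\tag{3.2}$$
$$\|z_n-p\|^2\le\|y_{n-1}-p\|^2-D_n.\tag{3.3}$$

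*Proof.* We claim that
$$\begin{aligned}\|x_n-p\|^2&\le\|y_{n-1}-p\|^2-\delta^2\|y_{n-1}-w_{n-1}\|^2-\delta^2\|y_{n-1}-Tw_{n-1}\|^2,\\ \|u_n-p\|^2&\le\|x_n-p\|^2-\|x_n-u_n\|^2,\\ \|v_n-p\|^2&\le\|u_n-p\|^2-\textstyle\sum_{i=1}^N\omega_{n,0}\,\omega_{n,i}\|u_n-S_iu_n\|^2,\\ \|z_n-p\|^2&\le\|v_n-p\|^2-\delta\|v_n-z_n\|^2.\end{aligned}$$
The first line follows from (2.2), the bound $\|Tw_{n-1}-p\|\le\|w_{n-1}-p\|$ and Lemma 2.2. The second is Lemma 2.3. The third follows from (2.2) and $\|S_iu_n-p\|\le\|u_n-p\|$. The fourth is Lemma 2.2. These four lines give (3.2). Since $\omega_{n,0}\,\omega_{n,i}\ge\delta^{2N}\beta_{n,i}$, their sum gives (3.3). $\square$

**Theorem 3.2.** *Assume (A1)–(A4), (C1) and (C2). Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ generated by (1.2) converge strongly to the unique solution $x^*\in\Omega$ of (1.4).*

*Proof.* By Lemmas 2.2 and 2.3, $\Omega$ is closed and convex. By (2.1), the solutions of (1.4) in $\Omega$ are the fixed points of the contraction $P_\Omega f$, so there is exactly one. Call it $p$, and put
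$$q=f(p)-p,\qquad\gamma_n=(1-\rho)\alpha_n.$$

*Step 1: the recursion.* Write
$$y_n-p=\big[\alpha_n(f(v_n)-f(p))+(1-\alpha_n)(Tz_n-p)\big]+\alpha_nq.\tag{3.4}$$
By (3.2),
$$\|y_n-p\|\le(1-\gamma_n)\|y_{n-1}-p\|+\alpha_n\|q\|\le\max\Big\{\|y_{n-1}-p\|,\frac{\|q\|}{1-\rho}\Big\}.$$
So $\{y_n\}$ is bounded, and hence so is every sequence in (3.1). Now apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to (3.4). The convexity of $\|\cdot\|^2$ and Lemma 3.1 give
$$\begin{aligned}\|y_n-p\|^2&\le\alpha_n\rho\|v_n-p\|^2+(1-\alpha_n)\|z_n-p\|^2+2\alpha_n\langle q,y_n-p\rangle\\&\le(1-\gamma_n)\|y_{n-1}-p\|^2+\alpha_nt_n,\end{aligned}\tag{3.5}$$
where
$$t_n:=2\langle q,y_n-p\rangle-\frac{1-\alpha_n}{\alpha_n}D_n.$$

*Step 2: $\limsup t_n\le0$.* Suppose instead that $t_n\ge\varepsilon>0$ along a subsequence. All limits in this step are taken along it. After refining it, we may assume that $y_{n-1}\rightharpoonup\zeta$ and $\lambda_n\to\lambda\in(0,2\alpha)$.

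Since $t_n>0$ and $\{y_n\}$ is bounded, $D_n=O(\alpha_n)$. As $\alpha_n\to0$ and $\alpha_n/\beta_{n,i}\to0$, all the residuals
$$y_{n-1}-w_{n-1},\quad y_{n-1}-Tw_{n-1},\quad x_n-u_n,\quad u_n-S_iu_n,\quad v_n-z_n$$
tend strongly to $0$. The point $x_n$ is a convex combination of $y_{n-1}$ and $Tw_{n-1}$, and $v_n$ is a convex combination of $u_n$ and the $S_iu_n$. Therefore each of $w_{n-1},x_n,u_n,v_n,z_n$ is at distance $o(1)$ from $y_{n-1}$. So is $y_n$, because
$$\|y_n-y_{n-1}\|\le\alpha_n\|f(v_n)-Tz_n\|+\|z_n-w_{n-1}\|+\|Tw_{n-1}-y_{n-1}\|.\tag{3.6}$$
Thus all these points converge weakly to $\zeta$.

We already know that $w_{n-1}-Tw_{n-1}\to0$ and $u_n-S_iu_n\to0$. By Lemma 2.3, and since $A$ is $1/\alpha$-Lipschitz, we also have
$$\|u_n-J_1u_n\|\le\delta^{-1}\|x_n-u_n\|\to0,\qquad\|v_n-Q_\lambda v_n\|\le\|v_n-z_n\|+|\lambda_n-\lambda|\,\|Av_n\|\to0.$$
Lemma 2.1, applied to $T$, $S_i$, $J_1$ and $Q_\lambda$, gives $\zeta\in\Omega$. But then (1.4) yields
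$$\varepsilon\le\lim2\langle q,y_n-p\rangle=2\langle q,\zeta-p\rangle\le0,$$
a contradiction.

*Step 3: conclusion.* We finish with the argument of Xu's lemma [14]. Given $\varepsilon>0$, choose $m$ such that $t_n\le(1-\rho)\varepsilon$ for $n>m$. Subtracting $\varepsilon$ from (3.5) and iterating gives
$$\|y_n-p\|^2-\varepsilon\le\big(\|y_m-p\|^2-\varepsilon\big)\prod_{k=m+1}^n(1-\gamma_k).$$
The product tends to $0$ because $\sum\gamma_k=\infty$. As $\varepsilon$ is arbitrary, $y_n\to p$. By (3.2), $x_n\to p$ and $u_n\to p$ as well. $\square$

**Corollary 3.3.** *Theorem 1.1 holds, and it remains true when all its conditions on consecutive differences are deleted.*

*Proof.* By Remark 2.4, only (C2) needs checking. In both cases $\limsup_n\beta_{n,i}<1$. If $\liminf_n\beta_{n,i}>0$, then $\alpha_n/\beta_{n,i}\to0$ by (C1). Otherwise we are in case (b), with $\beta_{n,i}\to0$ and $i\le k_0$. Then
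$$\frac{\alpha_n}{\beta_{n,i}}=\frac{\alpha_n}{\beta_{n,k_0}}\cdot\frac{\beta_{n,k_0}}{\beta_{n,i}}\to0.\qquad\square$$

**Remark 3.4.** The starting point of the cycle matters. Take $H=C=\mathbf R$, $Tx=|x|$, $S_i=I$, $A=0$ and $F=h=0$, so that $\Omega=[0,\infty)$. Without the viscosity term, (1.2) sends $x_n=-1$ to $x_{n+1}=1$. The point moves, yet its distance to $0\in\Omega$ does not drop. So the descent from $x_n$ to $x_{n+1}$ cannot control $\|x_n-Tx_n\|$. In the order (3.1), estimate (3.6) compares the last application of $T$ with the first, and the difficulty disappears.

**Remark 3.5.** Condition (C2) requires neither convergence of the inner weights nor any ordering among them. However, $\alpha_n/\beta_{n,i}\to0$ cannot be weakened to boundedness of this ratio. Take $H=C=\mathbf R$, $N=1$, $T=I$, $S_1=0$, $A=0$, $F=h=0$, $f\equiv1$ and $\alpha_n=\beta_{n,1}=1/(n+1)$. Then $\Omega=\{0\}$ and $x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n$, that is,
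$$(n+1)^2\big(x_{n+1}-\tfrac12\big)=n^2\big(x_n-\tfrac12\big)+\tfrac12.$$
Hence $x_n\to\frac12\notin\Omega$.

**Remark 3.6.** About the argument $v_n$ of $f$, the proof uses only that $\|v_n-p\|\le\|y_{n-1}-p\|$. By (3.2), Theorem 3.2 therefore also holds with $f(x_n)$ in place of $f(y_{n,N})$. This is the variant in [4, Remark 3.14].

## 4. Applications

We first return to Jung's scheme.

**Theorem 4.1.** *Let $T,f,A$ be as in (A1), with $\Omega:=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. Let $\{\alpha_n\},\{\beta_n\},\{\lambda_n\}$ satisfy (A3) and (C1). Then, for any $x_1\in C$, the sequence $\{x_n\}$ defined by (1.1) converges strongly to the unique solution of (1.4) in $\Omega$.*

*Proof.* In Theorem 3.2 take $F=h=0$, $N=1$, $S_1=I$, $r_n=1$ and $\beta_{n,1}=\frac12$. Then $y_{n,1}=u_n=x_n$, and (1.2) reduces to (1.1). $\square$

Next, let $S:C\to C$ be $\kappa$-strictly pseudocontractive, that is, $0\le\kappa<1$ and
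$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
The following result contains [4, Theorems 4.4 and 4.5].

**Theorem 4.2.** *Let $T,S_i,f$ be as in (A1). Assume (A2), (A3) with $\alpha=(1-\kappa)/2$, (C1) and (C2), and suppose that*
$$\Omega:=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap\mathrm{Fix}(S)\cap\mathrm{EP}(F,h)\ne\emptyset.$$
*Replace $P_C(I-\lambda_nA)$ in (1.2) by $(1-\lambda_n)I+\lambda_nS$. Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to the unique solution of (1.4) in $\Omega$.*

*Proof.* Put $A=I-S$. Expanding the inequality that defines $S$ shows that $A$ is $\frac{1-\kappa}2$-inverse strongly monotone. Since $0<\lambda_n<1$, the mapping $I-\lambda_nA=(1-\lambda_n)I+\lambda_nS$ takes $C$ into $C$, and so equals $Q_{\lambda_n}$. Lemma 2.2 then gives $\mathrm{VI}(C,A)=\mathrm{Fix}(S)$, and Theorem 3.2 applies. $\square$

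## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901 (2017).

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. (2014), 2014:17.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] L. C. Ceng, A. Petruşel and J. C. Yao, *Composite viscosity approximation methods for equilibrium problem, variational inequality and common fixed points*, J. Nonlinear Convex Anal. **15** (2014), 219–240.

[5] F. Cianciaruso, G. Marino, L. Muglia and Y. Yao, *A hybrid projection algorithm for finding solutions of mixed equilibrium problem and variational inequality problem*, Fixed Point Theory Appl. (2010), Art. ID 383740.

[6] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

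[7] N. Hussain, G. Marino, L. Muglia and B. A. S. Alamri, *On some Mann's type iterative algorithms*, Fixed Point Theory Appl. (2015), 2015:17.

[8] J. S. Jung, *A new iteration method for nonexpansive mappings and monotone mappings in Hilbert spaces*, J. Inequal. Appl. (2010), Art. ID 251761.

[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[10] G. Marino, L. Muglia and Y. Yao, *Viscosity methods for common solutions of equilibrium and variational inequality problems via multi-step iterative algorithms and common fixed points*, Nonlinear Anal. **75** (2012), 1787–1798.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[12] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

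[13] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.

[14] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[15] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. **298** (2004), 279–291.
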